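# Adapting to a Reliable Path without Paying for Its Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing over links that an adversary turns up and down, where a failed transmission reveals only one failed link. The algorithm of Awerbuch and Mansour is disconnected, in the long run, at most $H$ times as often as a static path of $H$ links. In a network with $n$ nodes, $H$ can be $n-1$. We give a polynomial-time algorithm with ratio $(4+\varepsilon)\kappa$, where $\kappa$ depends only on the topology. With $m$ links we have $\kappa\le\sqrt m$, and without parallel links also $\kappa\le n^{2/3}$. The bound holds with high probability against an adaptive adversary, and its additive term does not grow with time. No polynomial-time algorithm achieves a ratio below $\kappa-1$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 1. INTRODUCTION

Consider a source that repeatedly sets up a long connection through a backbone network. Links in such a network often fail together, since one power outage or one damaged conduit takes down many of them. The user cares how often the connection breaks, and does not care how many links were down each time. A path whose links all fail on the same rare occasions is therefore a good path, although it looks bad when failures are counted link by link.

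Awerbuch and Mansour [5] modeled this as an online problem. At each step the source picks a path and pays one unit if any link on it is down. In that case it learns the first failed link and nothing about the later ones. Their algorithm is disconnected about as many times as there are *link failures* on the best static path. Compared with the number of *disconnections* of that path, this loses a factor $H$, the length of the path. As they note, the guarantee is mainly of interest for short paths.

We improve this factor. Our competitive ratio is $(4+\varepsilon)\kappa$, where $\kappa$ measures how far the network can be made both long and wide. The worst-case ratio drops from $n-1$ to $O(n^{2/3})$ on networks without parallel links. It drops to $O(\sqrt n)$ on networks with $O(n)$ links, and to a constant on networks whose minimal cuts have bounded size, however long they are. The dependence on $\kappa$ is optimal up to a constant factor for polynomial-time algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

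The main idea is to *forgive* some failures. A learning procedure moves traffic away from the links it is told about. If it keeps failing, then the links that it has penalized and not yet discarded contain a small cut. Each link of that cut receives a credit, and its next failures are hidden from the learner until the credit is spent. The static path must use a discarded link or cross the cut. Since only one link is reported per step, every unit of credit spent on that path accounts for a *different* disconnection of it. This is what removes the factor $H$.

**Related work.** For additive path costs, the regret was reduced to order $T^{2/3}$ in [4] and to order $\sqrt T$ in [1, 14, 18], under various kinds of feedback. Acks that locate a failure were studied against an adaptive adversary in [3]. To our knowledge, none of this work improves the factor $H$ for disconnections, and Section 3 shows that minimizing additive regret cannot do so. Cascading bandits [17, 21] treat the disconnection cost directly, but for stochastic failures. Jegelka and Bilmes [16] study online submodular costs, which include ours, when the whole cost function is revealed after each step.

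The closest results on the ratio are offline. Goel, Karande, Tripathi and Wang [10] approximate the shortest undirected path under a monotone submodular cost within $O(n^{2/3})$, and the method of [11] gives $O(\sqrt m\log m)$. The ratio $O(\sqrt n)$ is known when each link has a single label [15] and when the labels are on nodes [6]. These algorithms need access to the final cost function. We reach the exponents of [10, 11] online, from one link per failure, in directed as well as undirected networks.

Several ingredients are borrowed. Length and width of a network come from Moore and Shannon [19]. The alternative between a short path and a small cut underlies the flow algorithms of [8, 12]. Discarding expensive links and treating sparse regions separately appears in [10]. Our learner combines a logarithmic barrier [1, 9] with implicit exploration [20]. What is new is the credit scheme and the competitive bound it yields.

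**Structure of this paper.** Section 2 gives the model and the results. Section 3 explains why the natural solutions fall short, and Section 4 develops the learning tool. The algorithms appear in Section 5 and their analysis in Section 6. Section 7 proves the lower bounds.

## 2. MODEL

### 2.1 The network description

**Network structure.** The network $G=(V,E)$ has $n$ nodes, $m$ links, a source $s$, and a receiver $r\ne s$ reachable from $s$. It may be directed or undirected, and may have cycles and parallel links. A *path* is a simple path from $s$ to $r$, viewed as a set of links. A *cut* is a set of links that meets every path.

**Fault model.** At step $t=1,2,\dots$ the adversary chooses the set $F_t\subseteq E$ of links that are down. We write $f(e,t)=1$ if $e\in F_t$, and $f(e,t)=0$ otherwise. The adversary knows the entire past, but not the coins of the current step. The algorithm chooses a path $P_t$ without seeing $F_t$.

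**Path acks.** If $P_t\cap F_t=\emptyset$, the source gets a positive ack. Otherwise a negative ack *names* one link of $P_t\cap F_t$. With *first-link acks*, as in [5], this is the failed link nearest to $s$. With *arbitrary-link acks*, the adversary fixes along with $F_t$ a rule that names a failed link on each disconnected path. Our algorithms work with arbitrary-link acks, and hence with first-link acks.

### 2.2 Statement of Problem

The binary and additive costs of a path $P$ are

$$\mathtt{Bcost}(P,T)=\sum_{t\le T}\mathbf 1[P\cap F_t\neq\emptyset],\qquad \mathtt{Acost}(P,T)=\sum_{t\le T}|P\cap F_t|.$$

We use totals, whereas [5] divides by $T$. The costs of an algorithm are defined in the same way, with $P_t$ in place of $P$. The goal is a small binary cost.

We also allow the competitor to change its path. A *schedule* $Q$ splits $\{1,\dots,T\}$ into intervals and uses one path in each. Its *size* $h(Q)$ is the sum, over the intervals, of the lengths of these paths. A static path of $H$ links is a schedule of size $H$.

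An algorithm is *$\alpha$-competitive* on a class of networks if there are constants $c_1,c_2>0$ such that

$$\mathbb E\,\mathtt{Bcost}(\mathrm{ALG},T)\le \alpha\,\mathtt{Bcost}(P,T)+c_1m^{c_1}T^{1-c_2}\tag{1}$$

for every network in the class, every $T$, every path $P$, and all failures and naming rules fixed in advance. The ratio $\alpha$ may depend on the network.

### 2.3 Our Results

In our notation, the main theorem of [5] says that for every path $P$ of $H$ links, their algorithm has expected binary cost at most

$$\mathtt{Acost}(P,T)+O\!\left(HT^{5/6}\sqrt{n\log (Tn)}\right),\tag{2}$$

where $\mathtt{Acost}(P,T)\le H\cdot\mathtt{Bcost}(P,T)$. We replace the factor $H$ using the following parameter.

**DEFINITION 2.1.** *Let $Z,S\subseteq E$ be disjoint, and consider only the paths contained in $Z\cup S$. The* length *of $(Z,S)$ is the least number of links of $S$ on such a path. Its* width *is the least size of a subset of $S$ that meets all such paths. A minimum over an empty set is $\infty$. Let*

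$$\kappa=\max_{(Z,S)}\ \min\{\mathrm{length}(Z,S),\ \mathrm{width}(Z,S)\}.$$

**LEMMA 2.2.** *We have $1\le\kappa\le\sqrt m$. Moreover, $\kappa$ is at most the length of the longest path, and at most the size of the largest inclusion-minimal cut. If there are no parallel links, then $\kappa\le n^{2/3}$.*

Our main result concerns the Credit Algorithm, CA. It is given only the network and $\varepsilon$, and never computes $\kappa$.

**THEOREM 2.3.** *Let $0<\varepsilon\le1$. Algorithm CA takes time polynomial in $m$ and $1/\varepsilon$ per step. For every adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$ and all schedules $Q$,*

$$\mathtt{Bcost}(\mathrm{CA},T)\le(4+\varepsilon)\,\kappa\,\Big[\mathtt{Bcost}(Q,T)+b\,\big(h(Q)+\ln(1/\delta)\big)\Big],$$

*where $b=O(\varepsilon^{-3}m\log(2m/\varepsilon))$.*

When the best path is short, the leading term of (2) may be the smaller one. The Combined Algorithm, CMB, obtains both guarantees.

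**THEOREM 2.4.** *Fix $\varepsilon\in(0,1]$, let $T$ be known, and put $\rho=\sqrt{mT\ln(1+T)}$. Algorithm CMB takes time polynomial in $m$ and $\log T$ per step. For every adversary and every path $P$ of $H$ links,*

$$\mathbb E\,\mathtt{Bcost}(\mathrm{CMB},T)\le\min\Big\{\mathbb E\,\mathtt{Acost}(P,T)+O(\rho),\ \ (4+\varepsilon)\kappa\,\mathbb E\,\mathtt{Bcost}(P,T)+O(\kappa H\rho)\Big\}.$$

The analysis of [5] takes in-degrees to be at most $n$, so $m\le n^2$. The first bound of Theorem 2.4 then implies (2) whenever (2) is below $T$. That bound uses standard tools, and we include it to show that nothing in (2) has to be given up.

**THEOREM 2.5.**

*(a) Let $k\ge3$ and $1\le\alpha<k-1$ be constants, with $k$ an integer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with first-link acks is $\alpha$-competitive on the networks with $\kappa\le k$.*

*(b) With arbitrary-link acks, consider any algorithm, of any running time, that is $\alpha$-competitive on all networks. On infinitely many networks, $\alpha\ge\kappa/24$ and $\alpha=\Omega(\sqrt{m/\log m})$. On infinitely many networks without parallel links, $\alpha=\Omega((n/\log n)^{2/3})$. The implied constants depend on $c_1$ and $c_2$.*

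Thus the linear dependence on $\kappa$ is optimal for polynomial time in the model of [5]. The exponents $1/2$ and $2/3$ are unconditionally optimal for the weaker acks that our algorithms use. We do not know whether these exponents are optimal for first-link acks.

## 3. GREEDY AND ADDITIVE SOLUTIONS

Greedy rules were examined in [5], where their ratio is bounded by $m$. No deterministic rule does better on $m$ parallel links, because the adversary can fail exactly the link about to be used. That network has $\kappa=1$.

The other natural approach is to minimize the additive cost. This can lead to the wrong path. A *chain* is a sequence of nodes from $s$ to $r$ in which consecutive nodes are joined by a *bundle* of parallel links. Its minimal cuts are its bundles.

**CLAIM 3.1.** *For every $H$ there are a chain of $H$ bundles with $\kappa\le2$, a random failure sequence, and a path $Q$ with the following property. If the expected additive cost of an algorithm is within $o(T)$ of the least expected additive cost of a path, then*

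$$\mathbb E\,\mathtt{Bcost}(\mathrm{ALG},T)\ge (H/2-o(1))\,\mathbb E\,\mathtt{Bcost}(Q,T).$$

PROOF. Let bundle $i$ be $\{u_i,w_i\}$, and let $Q=\{w_1,\dots,w_H\}$. At each step independently draw one of $H+2$ equally likely outcomes. In outcome $i\le H$ only $u_i$ is down. In the other two, exactly the links of $Q$ are down. Thus $\mathbb E\,\mathtt{Bcost}(Q,T)=2T/(H+2)$.

A path sharing $j$ links with $Q$ has expected additive cost $(H+j)/(H+2)$ per step, and fails with probability at least $(H-j)/(H+2)$. The hypothesis forces $\sum_t\mathbb E|P_t\cap Q|=o(T)$. The expected binary cost is therefore at least $HT/(H+2)-o(T)$. □

On this network CA has ratio at most $8+2\varepsilon$ for every $H$.

## 4. TOOLS FROM THE LEARNING FRAMEWORK

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ has supremum at least $z$ with probability at most $1/z$.

We also use the following *flow learner*. Its parameters are a positive integer $\beta$ and a rational $\gamma\in(0,1]$. It keeps a penalty $\ell_e$ for each link, initially $0$, and a set $D$ of discarded links, initially empty. Its user may enlarge $D$, and runs the learner only while some path avoids $D$. We write $\ell(X)=\sum_{e\in X}\ell_e$.

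Let $K_D$ be the set of vectors $x\in[0,1]^E$ that vanish on $D$ and, taken as capacities, admit a unit flow from $s$ to $r$. Let $x^*$ be the minimizer over $K_D$ of

$$\Phi_\ell(x)=\sum_{e\in E}\big[\ell_e(x_e+\gamma)-\beta\ln(x_e+\gamma)\big].$$

The learner computes a rational $x\in K_D$ with $\|x-x^*\|_\infty\le\gamma/(4\beta)$. It supports two operations.

- **Draw.** Take a unit flow within the capacities $x$, and decompose it into paths and cycles. Ignore the cycles and pick a path with probability equal to its flow. Link $e$ is used with probability at most $x_e$.
- **Charge $e$.** Increase $\ell_e$ by $1/(x_e+\gamma)$, rounded down to a multiple of $1/(8\beta)$. The increase is positive and at most $1/\gamma$.

All of this takes polynomial time. The set $K_D$ is the projection of an explicit polytope in capacity and flow variables. The function $\Phi_\ell$ is $(\beta/4)$-strongly convex on it, so any feasible point whose value is within $\gamma^2/(128\beta)$ of the minimum can serve as $x$. The ellipsoid method finds such a point [13].

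We will charge a link only when it is named on the path just drawn. Hence the increase $\Delta_e$ of $\ell_e$ at step $t$ satisfies

$$\mathbb E[\Delta_e\mid\text{the past},F_t]\le f(e,t)\,\frac{x_e}{x_e+\gamma}\le f(e,t).\tag{3}$$

The next bound is deterministic.

**LEMMA 4.1.** *After any $N$ charges, every path $P$ that avoids the current set $D$ satisfies*

$$(1-1/\beta)\,N\le \ell(P)+\gamma\,\ell(E)+\beta m\ln(1+1/\gamma).$$

PROOF. Let $\Psi=\min_{K_D}\Phi_\ell$. Initially $\Psi\ge-\beta m\ln(1+\gamma)$. At the end, the indicator vector of $P$ shows that $\Psi\le\ell(P)+\gamma\ell(E)-\beta m\ln\gamma$. Enlarging $D$ cannot lower $\Psi$. It remains to show that each charge raises $\Psi$ by at least $1-1/\beta$.

Suppose $\ell_e$ increases by $\Delta$, and put $a=1/(4\beta)$. Since $x_e+\gamma\le2$, the rounding leaves $\Delta\ge(1-a)/(x_e+\gamma)$. Also $x_e+\gamma\le(1+a)(x_e^*+\gamma)$. Therefore

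$$\Delta\,(x^*_e+\gamma)\ge\frac{1-a}{1+a}\ge c,\qquad\text{where } c=1-\frac1{2\beta}.$$

For $y\in K_D$ and $e'\in E$, let $u_{e'}=(y_{e'}+\gamma)/(x^*_{e'}+\gamma)$. Before the charge,

$$\Phi_\ell(y)=\Psi+\nabla\Phi_\ell(x^*)\cdot(y-x^*)+\beta\sum_{e'}(u_{e'}-1-\ln u_{e'}).$$

The gradient term is nonnegative by the optimality of $x^*$, and every summand is nonnegative. The charge adds $\Delta(y_e+\gamma)\ge cu_e$. So the new value at $y$ is at least

$$\Psi+\beta(u_e-1-\ln u_e)+cu_e .$$

This is smallest at $u_e=\beta/(\beta+c)$, where it equals $\Psi+\beta\ln(1+c/\beta)$. Finally, $\beta\ln(1+c/\beta)\ge c-c^2/(2\beta)\ge1-1/\beta$. □

Lemma 4.1 and (3) alone lead back to the additive cost, since one disconnection may add up to $H$ to $\ell(P)$ in expectation. To do better we must choose which failures to charge.

## 5. OUR ALGORITHMS

### 5.1 Notations

Set

$$\beta=\lceil32/\varepsilon\rceil,\quad \eta=1/\beta,\quad\gamma=\eta/m,\quad L=\lceil\ln(2\beta m)\rceil,\quad b=\beta^3mL,\quad\tau=(1+2\eta)b.$$

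The current penalties divide the links into three sets:

$$Z=\{e:\ell_e=0\},\qquad S=\{e:0<\ell_e<\tau\},\qquad D=\{e:\ell_e\ge\tau\}.$$

### 5.2 Credit Algorithm (CA)

The algorithm works in phases of variable length. Each link $e$ has an integer $\mathrm{credit}(e)$, initially $0$. The credits are the only information carried from one phase to the next.

**Beginning of a phase:** Start a fresh flow learner with parameters $\beta$ and $\gamma$, and set $N=0$.

**During a phase:** At each step, draw a path from the learner and use it. A positive ack changes nothing. If the ack names $e$, there are two cases.

1. If $\mathrm{credit}(e)>0$, decrease it by one. The failure is *forgiven*, and the learner is not told about it.
2. If $\mathrm{credit}(e)=0$, charge $e$ and increase $N$ by one. Discard $e$ if now $\ell_e\ge\tau$. Then run the cut test.

**Cut test:** Find a smallest set $C\subseteq S$ that meets every path avoiding $D$. This is a minimum cut computation with capacities $\infty$ on $Z$, $1$ on $S$, and $0$ on $D$. The test succeeds if such a set exists and $b|C|\le N$.

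**End of a phase:** When the test succeeds, set $\mathrm{credit}(e)=b$ for every $e\in C$, and begin a new phase.

If no path avoids $D$, the test succeeds with $C=\emptyset$. So the learner always has a path to draw. The test is a rent-or-buy rule: credit for a cut is issued as soon as the charges of the phase pay for it.

### 5.3 Combined Algorithm (CMB)

We present CA to a second learner as one more link. Barrier methods were used to combine bandit algorithms in [2], and our training steps are analogous to the exploration steps of [5].

Add to $G$ a virtual link $g$ from $s$ to $r$. Let $\sigma=\lceil T/\rho\rceil$. The *master* is a flow learner on the enlarged network, with $\sigma$ in place of $\beta$ and $1/T$ in place of $\gamma$. It discards nothing. We also keep one copy of CA on $G$. Each step is independently a training step with probability $1/\sigma$, and a regular step otherwise.

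**Training step:** Run one step of CA, with all its updates.

**Regular step:** Draw a path from the master. If it is a path of $G$, use it and charge the named link, if any, in the master. If it is $\{g\}$, use a fresh draw from the current learner of CA, and charge $g$ in the master if that path fails. The state of CA does not change in a regular step.

## 6. ANALYSIS OF OUR ALGORITHMS

### 6.1 Length and width

PROOF OF LEMMA 2.2. The pair $(\emptyset,E)$ shows that $\kappa\ge1$. Fix $(Z,S)$ attaining $\kappa$. Its width is positive, so $Z\cup S$ contains a path. That path has at least $\kappa$ links, which gives the bound by the longest path.

The length is positive, so $E\setminus Z$ is a cut and contains a minimal cut $C$. The set $C\cap S$ meets every path in $Z\cup S$. Hence $\kappa\le|C|$.

Now measure distances from $s$ within $Z\cup S$, counting links of $Z$ as $0$ and links of $S$ as $1$. Let $V_i$ be the set of nodes at distance $i$. For $0\le i<\kappa$, let $C_i$ be the set of links of $S$ that lead from $V_i$ to $V_{i+1}$. Along a path in $Z\cup S$, the distance goes from $0$ to at least $\kappa$. It rises only on links of $S$, and by at most one on each. So every such path meets $C_i$, and $|C_i|\ge\kappa$. The sets $C_i$ are disjoint, and therefore $\kappa^2\le|S|\le m$.

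Without parallel links, $|V_i||V_{i+1}|\ge\kappa$, so $|V_i|+|V_{i+1}|\ge2\sqrt\kappa$. Summing over $i<\kappa$ gives $2n\ge2\kappa^{3/2}$. □

### 6.2 Analysis of the Credit Algorithm

We show that a phase costs the algorithm at most about $2\kappa b$, while the competitor pays, on average, at least about $b/2$ per phase.

**LEMMA 6.1.** *Every phase, finished or not, contains at most $M=\dfrac{1+4\eta}{1-\eta}\,\kappa b$ charges.*

PROOF. Since $M\ge1$, it suffices to show that $N+1\le M$ whenever the test fails after the $N$-th charge. At that moment $\mathrm{width}(Z,S)>N/b$.

If the width is at most $\kappa$, then $N<\kappa b$. Both sides are integers, so $N+1\le\kappa b\le M$.

Otherwise, by the definition of $\kappa$, the length is at most $\kappa$. Then some path $P$ avoids $D$ and has at most $\kappa$ links in $S$, so $\ell(P)\le\kappa\tau$. Discarded links are not drawn again in the phase, so every penalty is at most $\tau+1/\gamma$. Thus $\gamma\ell(E)\le\eta\tau+m$. Also $\beta m\ln(1+1/\gamma)\le\beta mL=\eta^2b$. Lemma 4.1, together with $1\le m\le\eta^3b$ and $\eta\le1/32$, gives

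$$(1-\eta)(N+1)\le\kappa\tau+\eta\tau+m+\eta^2b+1\le\kappa\tau+2\eta b\le(1+4\eta)\kappa b.\qquad\square$$

**COROLLARY 6.2.** *If $J$ phases have finished by the end of step $T$, then $\mathtt{Bcost}(\mathrm{CA},T)\le2M(J+1)$.*

PROOF. Each failure is either charged or forgiven. There are at most $M(J+1)$ charges. Each forgiven failure spends a unit of credit, and by the cut test no phase issues more credit than it has charges. □

Next we show that a discarded link has usually failed many times. Let $d_e$ be the number of steps of the current phase, so far, at which $e$ was down, whether or not this was observed. Call a phase *unlucky* if at some point in it a link has $\ell_e\ge\tau$ and $d_e<b$. A phase that never begins is not unlucky. Let $U_j$ be the number of unlucky phases among the first $j$, and let

$$R=\sup_{j\ge0}\,(U_j-\eta j)\ \ge 0.$$

**LEMMA 6.3.** *For every $z>0$ we have $\Pr[R\ge z]\le\exp(-z)$. In particular, $\mathbb E R\le1$.*

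PROOF. Condition on the history up to the beginning of a phase, and fix a link $e$. For $0\le y\le\eta$ we have $\exp(y)\le1+y+y^2\le1+(1+\eta)y$. Since $0\le\eta\gamma\Delta_e\le\eta$, inequality (3) gives

$$\mathbb E[\exp(\eta\gamma\Delta_e)\mid\text{the past},F_t]\le\exp\big((1+\eta)\eta\gamma f(e,t)\big).$$

So $\exp\big(\eta\gamma(\ell_e-(1+\eta)d_e)\big)$, stopped at the end of the phase, is a supermartingale starting at $1$. If $\ell_e\ge\tau$ and $d_e<b$, its value is at least $\exp(\eta^2\gamma b)=\exp(L)\ge2\beta m$. By Ville's inequality and a union bound over the links, the phase is unlucky with conditional probability at most $\eta/2$.

Since $1+(\exp(1)-1)\eta/2\le\exp(\eta)$, the sequence $\exp(U_j-\eta j)$ is a supermartingale in $j$. A second application of Ville's inequality completes the proof. □

The next lemma is where the credits are used.

**LEMMA 6.4.** *If $J$ phases have finished by the end of step $T$, then every schedule $Q$ satisfies*

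$$J\le\frac{2\,\mathtt{Bcost}(Q,T)}{b}+2h(Q)-1+U_J.$$

PROOF. The schedule has at most $h(Q)$ intervals, so at most $h(Q)-1$ phases extend over more than one interval. Set these aside, along with the $U_J$ unlucky phases.

Fix an interval $I$. Let $P$ be its path, and let $B$ be the number of steps of $I$ at which $P$ is disconnected. At the end of each phase, $C\cup D$ is a cut. So each remaining finished phase inside $I$ is of at least one of two kinds.

*The path $P$ meets $D$.* The phase is not unlucky, so a link of $P$ was down in at least $b$ of its steps. Phases are disjoint in time, so there are at most $B/b$ phases of this kind.

*The path $P$ meets $C$.* Then some link of $P$ is granted credit at the end of the phase. A link is granted credit only if it lies in $S$. This means that it was charged during that phase, at which time its credit was zero. Hence, between two consecutive grants to the same link, that link is named and forgiven $b$ times.

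If the links of $P$ receive $k$ grants during $I$, they are therefore named at least $b(k-|P|)$ times during $I$. Each step names at most one link, and a named link is down. So $b(k-|P|)\le B$, and there are at most $B/b+|P|$ phases of the second kind.

Summing $2B/b+|P|$ over the intervals and adding the phases set aside proves the lemma. □

PROOF OF THEOREM 2.3. Lemma 6.4 and $U_J\le\eta J+R$ give

$$(1-\eta)(J+1)\le 2\,\mathtt{Bcost}(Q,T)/b+2h(Q)+R.$$

For $\eta\le1/32$ we have $4(1+4\eta)/(1-\eta)^2\le4+32\eta\le4+\varepsilon$. By Corollary 6.2, in every execution, for all $T$ and $Q$,

$$\mathtt{Bcost}(\mathrm{CA},T)\le(4+\varepsilon)\kappa\big[\mathtt{Bcost}(Q,T)+b\,(h(Q)+R)\big].\tag{4}$$

By Lemma 6.3, $R\le\ln(1/\delta)$ with probability at least $1-\delta$.

All penalties, credits and counters are multiples of $1/(8\beta)$ and are bounded by a polynomial in $m$ and $1/\varepsilon$. A step needs at most one convex minimization, one flow decomposition and one minimum cut. This gives the running time. □

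**Remark.** The set $S$ contains only links that have been named. If only $m'$ links can ever fail, the proofs therefore give Theorem 2.3 with $\sqrt{m'}$ in place of $\kappa$, for any $m'\ge1$. In particular, suppose that nodes fail instead of links, and that acks name a failed node. Splitting each node into an entry and an exit joined by a directed link gives ratio $(4+\varepsilon)\sqrt n$.

### 6.3 Analysis of the Combined Algorithm

PROOF OF THEOREM 2.4. If $T\le\rho$, the bounds are trivial. Otherwise $m\ln(1+T)<T$ and $\sigma\le2T/\rho$. For fixed $\varepsilon$, each of $T/\sigma$, $\sigma m\ln(1+T)$ and $\sigma b$ is then $O(\rho)$.

Let $p_t$ be the probability, given the past and $F_t$, that a draw from the current learner of CA meets $F_t$. On the training steps, CA faces an adversary of the kind allowed in Section 2.1. So (4) holds on these steps, with $\mathbb ER\le1$. The coin that selects a training step is independent of the past and of $F_t$. Taking expectations in (4) with $Q=P$ and multiplying by $\sigma$, we get

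$$\mathbb E\sum_{t\le T}p_t\le(4+\varepsilon)\kappa\big[\mathbb E\,\mathtt{Bcost}(P,T)+\sigma b(H+1)\big].\tag{5}$$

Now let $\ell$ denote the final penalties of the master. By (3), $\mathbb E\,\ell(P)\le\mathbb E\,\mathtt{Acost}(P,T)$. The same calculation gives $\mathbb E\,\ell_g\le\mathbb E\sum_tp_t$. Each of the $m+1$ penalties has expectation at most $T$.

Every failure in a regular step causes exactly one charge in the master. Let $N\le T$ be the number of these charges. For $P'=P$ and for $P'=\{g\}$, Lemma 4.1 gives

$$\mathbb EN\le\mathbb E\,\ell(P')+T/\sigma+(m+1)+\sigma(m+1)\ln(1+T)=\mathbb E\,\ell(P')+O(\rho).$$

Training steps add at most $T/\sigma\le\rho$ failures in expectation. The choice $P'=P$ proves the first bound. The choice $P'=\{g\}$, together with (5), proves the second. The penalties of the master are multiples of $1/(8\sigma)$ and at most $T^2$, which gives the running time. □

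## 7. LOWER BOUNDS

Part (a) of Theorem 2.5 uses the familiar encoding of a covering problem as a labeled path problem (compare [15]). It rests on the following result.

**THEOREM 7.1 ([7]).** *For every integer $k\ge3$ and every constant $1\le\alpha'<k-1$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $\alpha'$.*

PROOF OF THEOREM 2.5(a). Take a nonempty $k$-uniform hypergraph with $\nu$ vertices, none isolated, and with minimum cover size $\mathrm{OPT}$. Build a chain with one bundle per hyperedge, and label the $k$ links of the bundle by the vertices of the hyperedge. Then $\kappa\le k$ by Lemma 2.2, and $\nu\le m$. The labels on any path form a cover, and some path $Q$ has only $\mathrm{OPT}$ distinct labels.

Simulate an $\alpha$-competitive algorithm. At each step choose a vertex uniformly and independently, and fail the links that carry its label. If $X_t$ is the set of labels on $P_t$, then $P_t$ fails with probability $|X_t|/\nu$. Averaging (1) over the failure sequences gives

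$$\mathbb E\min_t|X_t|\le\frac1T\sum_t\mathbb E|X_t|\le\alpha\,\mathrm{OPT}+\nu c_1m^{c_1}T^{-c_2}.$$

Fix $\zeta>0$ with $\alpha+2\zeta<k-1$. For a suitable $T$ polynomial in $m$, the right side is at most $(\alpha+\zeta)\mathrm{OPT}$. By Markov's inequality, the smallest $X_t$ is a cover of size at most $(\alpha+2\zeta)\mathrm{OPT}$ with constant probability. Repeating the simulation amplifies this probability. Theorem 7.1 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

Part (b) hides a random path, in the style of the oracle lower bounds of [10, 11]. Here the naming rule does the hiding.

PROOF OF THEOREM 2.5(b). Let $k\ge2$ and $j\ge1$ be integers. Take a chain of $H=jk$ bundles with $d\ge6k$ links each, and let $Q$ be a uniformly random path. Independently at each step, set $F_t=E$ with probability $1/k$, and $F_t=E\setminus Q$ otherwise. Then $\mathbb E\,\mathtt{Bcost}(Q,T)=T/k$.

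Call a path *far* if it shares $a\le j$ links with $Q$. Since $j<H$, a far path always fails. Its ack is chosen as follows.

- If $F_t=E$, name each shared link with probability $1/j$. With the remaining probability, name a uniformly random unshared link.
- If $F_t=E\setminus Q$, name a uniformly random unshared link.

Other paths get any valid ack. All these random choices can be made in advance. On a far path, each shared link is named with overall probability $1/(jk)=1/H$. By symmetry, so is each unshared link. The ack is thus uniform over the links of the path, whatever $Q$ is.

Compare this with a reference experiment in which every path is answered by a uniformly random one of its links. The two experiments can be coupled to agree until the algorithm first chooses a path that is not far. In the reference experiment the chosen paths are independent of $Q$. So each fails to be far with probability at most

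$$\binom Hj d^{-j}\le\Big(\frac{3H}{jd}\Big)^j\le2^{-j}.$$

Take $T=2^{j-1}$. With probability at least $1/2$ all $T$ paths are far, so the expected cost of the algorithm is at least $T/2$. Averaging (1) gives

$$1/2\le\alpha/k+c_1m^{c_1}T^{-c_2}.$$

Choose $d=6k$ and $j=\lceil(3c_1/c_2)\log_2k\rceil$. Then $m=\Theta(k^2\log k)$, and the last term tends to zero as $k$ grows. So $\alpha\ge k/4$ for all large $k$. Since $\kappa\le6k$ and $k=\Theta(\sqrt{m/\log m})$, the first assertion follows.

To avoid parallel links, let $w=\lceil\sqrt{6k}\,\rceil$ and replace each bundle by a complete bipartite graph with $w$ nodes on each side. Join the left side to the preceding chain node and the right side to the following one. Let $Q$ cross each of these graphs by a single, uniformly random link, out of $d=w^2$. For any path, consider only the first link it uses in each bipartite graph. Define "far" and the naming rule in terms of these $H$ links. An unshared one is not on $Q$, so it is always down, and the argument above again gives $\alpha\ge k/4$. Now $n=\Theta(k^{3/2}\log k)$, so $k=\Theta((n/\log n)^{2/3})$. □
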